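# A square root law for polynomial-time estimation of maxima of smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression functions which are maxima of finitely many $(p,C)$-smooth functions, each depending on $d^*$ linear combinations of $d$ covariates. The design distribution on the unit cube is arbitrary. The optimal rate for the integrated squared error is $n^{-2p/(2p+d^*)}$ for every $d$. We show that the best dimension-free rate attainable in polynomial time is its square root, $n^{-p/(2p+d^*)}$, up to an arbitrarily small change of the exponent. The upper bound is unconditional. It comes from a general algorithm for maxima of base functions, which attains the minimax rate for the $L_1$ error up to a logarithmic factor. The lower bound applies to all polynomial-time estimates and assumes that learning sparse parities with noise is hard.

*Key words and phrases:* regression, max-pooling, maxima of minima of linear functions, rate of convergence, computational lower bound.

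## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, and let $m(x)=\mathbf E\{Y|X=x\}$. From the $n$ observations we want to construct an estimate $m_n$ with a small $L_q$ error
$$\int|m_n(x)-m(x)|^q\,\mathbf P_X(dx).$$
The case $q=2$ is the most important one, since the error is then the excess mean squared prediction error. As in Györfi et al. (2002), we look for bounds which require no regularity of the distribution of $X$.

Stone (1982) showed that the optimal $L_2$ rate for $(p,C)$-smooth functions is $n^{-2p/(2p+d)}$. Structural assumptions allow $d$ to be replaced by a smaller number $d^*$. Examples are the composition models of Schmidt-Hieber (2020) and the max-pooling models of Kohler, Krzyżak and Walter (2022). These results concern global or nearly global solutions of nonconvex least squares problems.

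The same is true of the estimate of Bagirov, Clausen and Kohler (2009), which fits a maximum of minima of linear functions. Bagirov, Clausen and Kohler (2008) replaced this one large problem by a sequence of problems of fixed size. Building on Barron et al. (2008), they fitted a sum of small max-min functions by $L_2$-boosting. Under a Fourier condition on $m$ they obtained the rate $(\log(n)^3/n)^{1/2}$, for every bounded design and in every dimension. This raises the question of which distribution-free and dimension-free rates can be computed when $m$ is a maximum, rather than a sum, of simple functions.

Efficient methods are known mainly for convex $m$. Ghosh et al. (2022) and Zhou (2026) recover maxima of linear functions under Gaussian design and conditions on the parameters. Kur and Putterman (2022) attain the minimax rate of convex regression up to logarithmic factors, for design densities bounded from above and below. In high-dimensional problems, gaps between optimal and computable rates were established by Berthet and Rigollet (2013) and by Zhang, Wainwright and Jordan (2014). Daniely and Vardi (2021) derived hardness of learning, for arbitrary output hypotheses, from local pseudorandom generators.

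In this paper we answer the question for
$$m(x)=\max_j f_j(A_jx),\tag{1}$$
where the $f_j$ are $(p,C)$-smooth functions of $d^*$ variables and the matrices $A_j$ are unknown. For all $p>0$ and $d^*\ge1$ we prove the following.

- In every dimension, a polynomial-time estimate has $L_1$ error of order $(\log(n)/n)^{p/(2p+d^*)}$. This is the minimax rate up to the logarithm. By boundedness, its $L_2$ error is of at most the same order.
- This crude bound on the $L_2$ error cannot be improved. If sparse parities with noise are hard to learn, then for every $\epsilon>0$ there is a fixed dimension in which no polynomial-time estimate attains the $L_2$ rate $n^{-p/(2p+d^*)-\epsilon}$.

So efficient computation leaves the $L_1$ exponent unchanged and halves the $L_2$ exponent. For maxima of Lipschitz functions of single coordinates, for example, $n^{-2/3}$ becomes $n^{-1/3}$. No finite degree of smoothness restores the rate $n^{-1/2}$ of boosting. To our knowledge, neither the upper nor the lower bound was known for (1).

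Section 2 introduces a general algorithm for maxima of base functions. Section 3 applies it to max-min functions and to (1). Section 4 states the lower bound, and the proofs are given in Section 5.

## 2 A general algorithm for maxima of base functions

Let $\beta>0$ and $\sigma\ge0$, and let $\mathcal G$ be a set of $N$ measurable functions $g:\mathbb R^d\to[-\beta,\beta]$. Write $z_+=\max\{z,0\}$.

A step of relaxed $L_2$-boosting shrinks the current fit and adds a base function. The corresponding moves for maxima are $f\mapsto f-\gamma$ and $f\mapsto\max\{f,g\}$. We give each move a weight and choose the fit at which the weighted moves balance. Set
$$\bar\sigma=\sigma+2\beta,\qquad \lambda=\frac1{6\bar\sigma^2},\qquad \gamma=\frac{\bar\sigma}{\lceil\sqrt n\,\rceil},\qquad \Gamma=\Big\{\frac{j\beta}n:\ j=-n,\dots,n\Big\}.$$
Start with $w_{1,0}=1/2$ and $w_{1,g}=1/(2N)$ for $g\in\mathcal G$. For $i=1,\dots,n$ define
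$$\hat f_i(x)=\min\Big\{t\in\Gamma:\ \sum_{g\in\mathcal G}w_{i,g}\,(g(x)-t)_+\le\gamma\, w_{i,0}\Big\}.\tag{2}$$
The set in (2) always contains $\beta$. Put $\varphi_{i,g}=(g-\hat f_i)_+$ and $\varphi_{i,0}=-\gamma$. For $e\in\mathcal G\cup\{0\}$ update the weights by
$$w_{i+1,e}=w_{i,e}\cdot\frac{1+Z_{i,e}+Z_{i,e}^2/2}{1+\lambda^2\bar\sigma^2\varphi_{i,e}(X_i)^2},\qquad Z_{i,e}=\lambda\,\varphi_{i,e}(X_i)\,(Y_i-\hat f_i(X_i)).\tag{3}$$
The estimate is
$$m_n=\frac1n\sum_{i=1}^n\hat f_i.\tag{4}$$
For rational data, parameters and values of the base functions, $m_n(x)$ can be computed in time polynomial in $N$ and in the length of the input.

Choosing a prediction so that the total weight cannot grow is the defensive forecasting principle of Vovk, Takemura and Shafer (2005). Chernov et al. (2010) used it for experts whose advice depends on the prediction itself. The polynomial in (3) comes from Catoni (2012), and multiplicative weights for Boolean disjunctions go back to Littlestone (1988). Our observation is that the two moves above control the $L_1$ distance to every maximum of base functions.

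**Theorem 1** *Assume that $|m(X)|\le\beta$ and $\mathbf{Var}\{Y|X\}\le\sigma^2$ almost surely, and define $m_n$ by (2)–(4). Then, for all $K\in\mathbb N$ and all $g_1,\dots,g_K\in\mathcal G$,*
$$
\begin{aligned}
\mathbf E\int|m_n-m|\,d\mathbf P_X\le{}&\frac{13\bar\sigma}{\sqrt n}+2\int\Big(m-\max_{j\le K}g_j\Big)_+d\mathbf P_X\\
&+2\Big(\frac{12\bar\sigma^2K\log(3N)}n+2\sum_{j=1}^K\int(g_j-m)_+^2\,d\mathbf P_X\Big)^{1/2}.
\end{aligned}
$$

Neither the estimate nor its running time depends on $K$.

## 3 Maxima of minima of linear functions and maxima of smooth functions

Let $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$. We begin with the class of Bagirov, Clausen and Kohler.

**Corollary 1** *Let $n\ge2$, $X\in[0,1]^d$, $\mathbf{Var}\{Y|X\}\le\sigma^2$ and*
$$m(x)=T_\beta\max_{j\le r_1}\min_{l\le r_2}(a_{j,l}\cdot x+b_{j,l}),$$
*with all coefficients in $[-n,n]$. There is a class $\mathcal G$ of at most $(2n^2+1)^{r_2(d+1)}$ functions, depending only on $n,d,r_2$ and $\beta$, for which*
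$$\mathbf E\int|m_n-m|\,d\mathbf P_X\le c_1\bar\sigma\Big(\frac{r_1r_2\,d\log n}n\Big)^{1/2}+\frac{2(d+1)}n.$$
*Here $c_1$ is an absolute constant.*

We now turn to model (1).

**Definition 1** *Let $p=r+\alpha$ with $r\in\mathbb N_0$ and $0<\alpha\le1$, and let $C>0$. A function $f:\mathbb R^{d^*}\to\mathbb R$ is $(p,C)$-smooth if its partial derivatives of orders $0,\dots,r$ are bounded in absolute value by $C$, and those of order $r$ are Hölder continuous with exponent $\alpha$ and constant $C$.*

*For $d\ge d^*$, let $\mathcal P_d=\mathcal P_d(d^*,p,C)$ be the set of all distributions of $(X,Y)$ on $[0,1]^d\times[-1,1]$ for which*
$$m(x)=\max_{j=1,\dots,d}f_j(A_jx).$$
*Here the $f_j$ are $(p,C)$-smooth, and the $A_j$ are $d^*\times d$ matrices whose rows have $\ell_1$ norm at most one.*

Write
$$R_q(m_n,d)=\sup_{\mathcal P_d}\ \mathbf E\int|m_n-m|^q\,d\mathbf P_X.$$

Without limits on computation, the optimal order of $R_2$ is $n^{-2p/(2p+d^*)}$, and that of $R_1$ is $n^{-p/(2p+d^*)}$. The lower bounds are due to Stone (1982). For the upper bounds, the class has a $\delta$-cover in the supremum norm whose cardinality has logarithm $O(\delta^{-d^*/p})$ (Kolmogorov and Tikhomirov (1961)). Least squares over this cover has $L_2$ error $O(\delta^2+\delta^{-d^*/p}/n)$ by Theorem 7.1 in Györfi et al. (2002). The size of this cover is exponential in a power of $n$.

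By a *polynomial-time estimate* we mean a possibly randomized algorithm which, given rational data and a rational point $x$, returns $m_n(x)$ in time polynomial in the input length. The polynomial may depend on $d,d^*,p$ and $C$. The form of $m_n$ is not restricted.

**Corollary 2** *For all $p,C>0$ and $d\ge d^*\ge1$ there is a polynomial-time estimate such that, for all $q\ge1$ and $n\ge2$,*
$$R_q(m_n,d)\le c_2\Big(\frac{\log n}n\Big)^{p/(2p+d^*)},$$
*where $c_2$ does not depend on $n$.*

## 4 A matching lower bound for polynomial-time estimates

Let $v,D\in\mathbb N$ and $0<\eta<1/2$. An *example* consists of independent uniform indices $u_1,\dots,u_D\in\{1,\dots,v\}$ and a label in $\{-1,1\}$. There are two cases.

- In the *null case* the labels are independent uniform signs.
- In the *planted case* a key $s\in\{-1,1\}^v$ is drawn uniformly, once for all examples. The label is $s_{u_1}\cdots s_{u_D}$, flipped independently with probability $\eta$.

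**Hypothesis (sparse parities with noise)** *For every $M\in\mathbb N$ there are $D\ge2$ and $\theta>0$ with the following property. No family of randomized circuits of size polynomial in $v$, given $v^M$ examples with $\eta=v^{-\theta}$, distinguishes the two cases with both error probabilities tending to zero as $v\to\infty$.*

This is the sparse LPN assumption of cryptography, with inverse polynomial noise. It goes back to Feige (2002) and Alekhnovich (2003); see also Applebaum, Barak and Wigderson (2010) and Dao et al. (2023). It is often stated with distinct indices in each example, whereas we draw them with replacement. Note that $D$ may be arbitrarily large and $\theta$ arbitrarily small.

Our main result is the next theorem.

**Theorem 2** *Assume the Hypothesis. Let $p,C,\epsilon>0$, $d^*\in\mathbb N$ and $q\ge1$. There is a $d_0$ such that, for every $d\ge d_0$, no polynomial-time estimate satisfies*
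$$R_q(m_n,d)\le n^{-\frac p{2p+d^*}-\epsilon}\quad\text{for all sufficiently large }n.\tag{5}$$
*This remains true if $Y\in\{-1,1\}$ and the $A_j$ are known coordinate projections.*

Let $\alpha_q(d)$ be the supremum of all $\alpha$ for which some polynomial-time estimate satisfies $R_q(m_n,d)=O(n^{-\alpha})$. Corollary 2, Stone's lower bound and Theorem 2 give the square root law.

**Corollary 3** *For every $d\ge d^*$ we have $\alpha_1(d)=p/(2p+d^*)$. Under the Hypothesis,*
$$\lim_{d\to\infty}\alpha_q(d)=\frac p{2p+d^*}\qquad\text{for every }q\ge1.$$
*For $q=2$ this is one half of the minimax exponent.*

The distributions in the proof of Theorem 2 have dependent, discrete covariates, and $d_0$ is large. We do not determine $\alpha_2(d)$ for a given $d$, nor the rate for a uniform design.

We describe the idea of the proof, ignoring small powers of $n$. The regression function has a hole of depth about one and probability about $\delta$, whose location is determined by $s$. An estimate which misses the hole has $L_q$ error about $\delta$ for every $q$.

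Simple correlations would reveal such a hole as soon as $\delta\gg n^{-1/2}$. We cancel them by lowering $m$ by $\delta$ on a large set. This set must be complicated, since otherwise Theorem 1 would find both it and the hole. We therefore divide the population into $J$ groups and define the set by independent keys in each group. Smoothness permits $J\approx\delta^{-d^*/p}$, and the keys of a group stay hidden if $n\delta^2/J\ll1$. The two conditions meet at $\delta\approx n^{-p/(2p+d^*)}$.

## 5 Proofs

### 5.1 Proof of Theorem 1

**Lemma 1** *Under the assumptions of Theorem 1, every $e\in\mathcal G\cup\{0\}$ satisfies*
$$\sum_{i=1}^n\mathbf E\int\Big(\varphi_{i,e}\,(m-\hat f_i)-\frac{\varphi_{i,e}^2}4\Big)d\mathbf P_X\le6\bar\sigma^2\Big(\frac1{12}+\log\frac1{w_{1,e}}\Big).$$

**Proof.** Let $\mathbf E_i$ denote expectation given $X_i$ and the first $i-1$ observations. All functions below are evaluated at $X_i$. Put $a=\lambda\varphi_{i,e}(m-\hat f_i)$ and $b=\lambda^2\bar\sigma^2\varphi_{i,e}^2$. Then $\mathbf E_iZ_{i,e}=a$, $\mathbf E_iZ_{i,e}^2\le b$ and $|a|\le1/6$.

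*In the first step* we bound $W_i=\sum_ew_{i,e}$. By (3),
$$\mathbf E_i\frac{w_{i+1,e}}{w_{i,e}}\le\frac{1+a+b/2}{1+b}\le1+a.$$
Hence $\mathbf E_iW_{i+1}\le W_i+\lambda(m-\hat f_i)\Delta$, where $\Delta=\sum_ew_{i,e}\varphi_{i,e}$. By (2) we have $\Delta\le0$. If $\hat f_i=-\beta$, this gives $(m-\hat f_i)\Delta\le0$. Otherwise the preceding grid point violates the inequality in (2), so $\Delta\ge-\beta W_i/n$. In both cases
$$\mathbf E_iW_{i+1}\le\Big(1+\frac{2\lambda\beta^2}n\Big)W_i\le\Big(1+\frac1{12n}\Big)W_i.$$
Since $W_1=1$, Jensen's inequality yields $\mathbf E\log w_{n+1,e}\le\log\mathbf EW_{n+1}\le1/12$.

*In the second step* we bound $\mathbf E\log w_{n+1,e}$ from below. We have $\log(1+z+z^2/2)\ge z-z^2/2$ for all real $z$. For $z\ge0$ this follows from the same bound for $\log(1+z)$, and for $z<0$ from $1+z+z^2/2\ge\exp(z)$. Therefore
$$\mathbf E_i\log\frac{w_{i+1,e}}{w_{i,e}}\ge a-\frac{3b}2=\lambda\Big(\varphi_{i,e}(m-\hat f_i)-\frac{\varphi_{i,e}^2}4\Big).$$
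Summation over $i$ completes the proof. □

**Proof of Theorem 1.** For $e=0$, Lemma 1 gives
$$\frac1n\sum_{i=1}^n\mathbf E\int(\hat f_i-m)\,d\mathbf P_X\le\frac{6\bar\sigma^2}{n\gamma}+\frac\gamma4\le\frac{13\bar\sigma}{\sqrt n}.\tag{6}$$
For $g\in\mathcal G$ and $\varphi=(g-\hat f_i)_+$ we have
$$\varphi\,(m-\hat f_i)=\varphi^2-\varphi\,(g-m)\ge\tfrac34\varphi^2-(g-m)_+^2.$$
So Lemma 1 also gives
$$\frac1n\sum_{i=1}^n\mathbf E\int(g-\hat f_i)_+^2\,d\mathbf P_X\le\frac{12\bar\sigma^2\log(3N)}n+2\int(g-m)_+^2\,d\mathbf P_X.\tag{7}$$
Finally,
$$
\begin{aligned}
|\hat f_i-m|&=(\hat f_i-m)+2(m-\hat f_i)_+\\
&\le(\hat f_i-m)+2\Big(m-\max_jg_j\Big)_++2\Big(\sum_{j=1}^K(g_j-\hat f_i)_+^2\Big)^{1/2}.
\end{aligned}
$$
Integrate, take expectations and average over $i$. The assertion follows from Jensen's inequality, (6) and (7). □

### 5.2 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Let $\mathcal G$ consist of the truncated minima of $r_2$ linear functions whose coefficients are multiples of $1/n$ in $[-n,n]$. Round all coefficients of $m$ downwards. On $[0,1]^d$ this gives $g_1,\dots,g_{r_1}\in\mathcal G$ with $m-(d+1)/n\le\max_jg_j\le m$. Now apply Theorem 1. □

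**Proof of Corollary 2.** Take $\beta=\sigma=1$ and $l=\lceil(n/\log n)^{1/(2p+d^*)}\rceil$. Any integer within a constant factor of this value would also do. Partition $[-1,1]^{d^*}$ into $l^{d^*}$ congruent cubes $I$ with centres $u_I$. Let $\mathcal G$ consist of the functions
$$g(x)=\begin{cases}T_1\,Q(\tilde Ax-u_I),&\tilde Ax\in I,\\-1,&\text{otherwise.}\end{cases}$$
Here $I$ is one of the cubes, $\tilde A$ is a $d^*\times d$ matrix, and $Q$ is a polynomial of degree at most $r$. The entries of $\tilde A$ and the coefficients of $Q$ are multiples of $1/n$, bounded by a sufficiently large constant. Then $N$ is polynomial in $n$.

Round the entries of $A_j$ towards zero to obtain $\tilde A_j$, so that $\tilde A_jx\in[-1,1]^{d^*}$ on $[0,1]^d$. Round the Taylor polynomial of $f_j$ at $u_I$ to obtain $Q$. Since $n^{-\min\{p,1\}}=O(l^{-p})$,
$$|Q(\tilde A_jx-u_I)-f_j(A_jx)|\le c_3l^{-p}\quad\text{whenever }\tilde A_jx\in I.$$
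Lower the constant term of $Q$ by $\lceil nc_3l^{-p}\rceil/n$. This yields $K=d\,l^{d^*}$ members of $\mathcal G$ whose maximum lies between $m-c_4l^{-p}$ and $m$, $\mathbf P_X$-almost everywhere. Theorem 1 bounds the $L_1$ error by a constant times $l^{-p}+(l^{d^*}\log(n)/n)^{1/2}$, which proves the case $q=1$. For $q>1$ use $|m_n-m|\le2$. □

### 5.3 Two simulation lemmas

A *literal* is a pair $\omega=(u,\xi)\in\{1,\dots,v\}\times\{-1,1\}$. Its value under a key $s$ is $s(\omega)=\xi s_u$. From now on all densities refer to uniform distributions, and $v$ is sufficiently large.

The first lemma turns examples into literals with a prescribed bias in a long parity.

**Lemma 2** *Fix integers $a\ge0$ and $F\ge(a+D)D$. Suppose we are given $s_1$, literals $\omega_1',\dots,\omega_a'$ and a number $\rho'$ with $|\rho'|\le(1-2\eta)^F$. Using $O(v^2)$ fresh examples, and with failure probability $O(e^{-v})$, one can generate literals $\omega_1,\dots,\omega_F$ whose density in the planted case is*
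$$1+\rho'\prod_{i=1}^as(\omega_i')\prod_{i=1}^Fs(\omega_i).$$
*In the null case the literals are uniform, whatever value is supplied for $s_1$.*

**Proof.** Since $F-a(D-1)\ge D^2$, we can write $F=a_1(D-1)+a_2D$ with integers $a_1\ge a$ and $a_2\ge0$.

For each $i\le a$, wait for an example whose first index is the index of $\omega_i'$. Wait for $a_1-a$ further examples with first index $1$. Each wait exceeds $v^2$ examples with probability at most $e^{-v}$. Then take $a_2$ examples without any condition.

The $F$ unconstrained indices $u_1,\dots,u_F$ are independent and uniform. Multiply all the labels, the signs of the $\omega_i'$, and $s_1^{a_1-a}$. In the planted case the result is
$$U=V\prod_{i=1}^as(\omega_i')\prod_{i=1}^Fs_{u_i},$$
where $V$ is an independent sign with mean $(1-2\eta)^{a_1+a_2}\ge|\rho'|$.

Draw an independent sign $V'$ with mean $\rho'/\mathbf EV$. Draw $\xi_1,\dots,\xi_F$ uniformly subject to $\prod_i\xi_i=UV'$, and put $\omega_i=(u_i,\xi_i)$. The product in the assertion then equals $VV'$, which has mean $\rho'$. Given this product, the literals are uniform. In the null case $U$ is an independent uniform sign, so the literals are uniform. □

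The second lemma shows that very weakly biased signs can usually be generated without knowing the direction of the bias. It is a form of the reduction from noisy leakage to probing in Duc, Dziembowski and Faust (2014).

**Lemma 3** *Let $n'\delta^2\le2v^{-4}$ and $\chi_1,\dots,\chi_{n'}\in\{-1,1\}$. Toss a coin which shows heads with probability $1/v$. There is a procedure, polynomial in $n'$ and $v$, which reads the $\chi_i$ only on heads, and whose output is within total variation distance $O(e^{-v})$ of $n'$ independent signs with means $-2\delta\chi_i$.*

**Proof.** The target density is $L(y)=\prod_i(1-2\delta\chi_iy_i)$, and
$$\log L(y)\ge-2\delta\sum_i\chi_iy_i-4n'\delta^2.$$
So $L<1-1/v$ implies $2\delta\sum_i\chi_iy_i>1/(2v)$. For uniform $y$, Hoeffding's inequality gives
$$\epsilon_0:=\mathbf E(1-1/v-L)_+\le e^{-v^2/64}.$$

On tails, output uniform signs. On heads, sample from the density $(L-1+1/v)_+/(1/v+\epsilon_0)$. The resulting mixture differs from $L$ by at most $2\epsilon_0$ in $L_1$.

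To sample on heads, draw from $L$ and accept with probability $(L-1+1/v)_+/L$. Each trial succeeds with probability at least $1/v$, so $v^2$ trials all fail with probability at most $e^{-v}$. □

### 5.4 Proof of Theorem 2

Choose an integer $M>(q(p+1)+2p+3)/\epsilon$. Take $D$ and $\theta$ from the Hypothesis for $v^{M+3}$ examples, and let $\eta=v^{-\theta}$. Define the constants
$$k=\lceil(M+1)/\theta\rceil,\qquad D_0=(D+1)D,\qquad a_0=1+kD_0,\qquad D_1=a_0+(a_0+D)D.$$
Let $\mathcal A,\mathcal B,\mathcal C$ be disjoint sets of *positions* with
$$|\mathcal B|=D_1,\qquad|\mathcal C|=(M+1)D_1,\qquad|\mathcal A|=kD_0|\mathcal C|,$$
and set $d_0=d^*\,|\mathcal A\cup\mathcal B|\,|\mathcal C|$. The parameters which depend on $v$ are
$$n=v^M,\qquad l=\lceil n^{1/(2p+d^*)}\rceil,\qquad J=l^{d^*},$$
$$\mu=v^{-p-1},\qquad\delta=v^{-2p-2}\,n^{-p/(2p+d^*)},\qquad\pi=\delta/v.$$
By the choice of $M$,
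$$n^{-\frac p{2p+d^*}-\epsilon}=o(\mu^q\pi).\tag{8}$$

Suppose that a polynomial-time estimate satisfies (5) for some $d\ge d_0$. We construct a test which contradicts the Hypothesis.

*In the first step we define the regression function.*

A *point* $\omega$ consists of a group number $b\in\{1,\dots,J\}$ and one literal $\omega_i$ for each position $i$. Let $\nu$ be the uniform distribution on points. Given a key $s$ and further keys $t_{b,i}\in\{-1,1\}^v$ for $b\le J$ and $i\in\mathcal C$, put
$$z_i=s(\omega_i)\quad(i\in\mathcal A\cup\mathcal B),\qquad z_i=t_{b,i}(\omega_i)\quad(i\in\mathcal C).$$
Under $\nu$ these are independent uniform signs. For a set $I$ of positions, let $\chi_I=\prod_{i\in I}z_i$, and let $H_I$ be the indicator of the event that $z_i=1$ for all $i\in I$. The *hole* is the set $O=\{H_{\mathcal A\cup\mathcal B}=1\}$. Define
$$m=-\mu\ \text{ on }O,\qquad m=-\delta H_{\mathcal C}\ \text{ off }O.\tag{9}$$
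Then $m$ is the maximum, over $i\in\mathcal A\cup\mathcal B$ and $j\in\mathcal C$, of
$$m_{ij}=\begin{cases}-\mu,&z_i=1,\\-\delta,&z_i=-1,\ z_j=1,\\0,&z_i=-1,\ z_j=-1.\end{cases}$$

We now embed the points in $[0,1]^d$. Assign to the $2v$ literals non-overlapping *large cubes* of side $1/(2v)$ in $[0,1]^{d^*}$. Inside each of them, divide the concentric cube of half the side into $(2vl)^{d^*}\ge2vJ$ *small cubes*. Assign distinct small cubes to the pairs (literal, group number).

For each pair $(i,j)$, let $x_{ij}$ be the centre of the small cube of $(\omega_j,b)$ inside the large cube of $\omega_i$. Let $x(\omega)$ list all the $x_{ij}$, followed by $d-d_0$ zeros. This map is injective and does not depend on the keys. We identify $\omega$ with $x(\omega)$.

Fix an infinitely differentiable bump function which is supported in the open unit cube and equals one on the concentric cube of half the side. Let $f_{ij}$ be the sum of the following rescaled bumps:

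- a bump of height $-\mu$ on each large cube whose literal has value $1$ under $s$;
- inside the other large cubes, a bump of height $-\delta$ on each small cube whose pair $(\omega_j,b)$ satisfies $t_{b,j}(\omega_j)=1$.

Then $f_{ij}(x_{ij})=m_{ij}$. The bumps have disjoint supports, so $f_{ij}$ is $(p,C')$-smooth with
$$C'=O\big(\mu v^p+\delta(v^2l)^p\big)=O(1/v).$$
Hence, for all keys, $m$ has the form required in Definition 1, after repeating components if necessary.

*In the second step we define the design.*

Write $f\doteq f'$ if $\sup|f-f'|=O(v^{-M-1})$. Let $\rho=(1-2\eta)^{D_0}$. Then $(1-\rho)^k=O(v^{-M-1})$.

A *star* $\tau$ consists of a centre $j$ and $k$ disjoint sets $P_1,\dots,P_k$ of size $D_0$ which do not contain $j$, all within $\mathcal A\cup\mathcal B$. We call these sets *petals*. Let $\mathcal T$ be the set of all stars. Its size does not depend on $v$. Put
$$G_\tau=\prod_{i=1}^k(1-\rho z_j\chi_{P_i}),\qquad G=\frac1{|\mathcal T|}\sum_{\tau}G_\tau,\qquad G_{\mathcal A}=\frac1{|\mathcal T|}\sum_{\tau\subset\mathcal A}G_\tau.$$
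The functions $G_\tau$ and $G$ are densities, and
$$G\doteq0\ \text{ on }O,\qquad G\ge\frac1{|\mathcal T|}\ \text{ off }O,\qquad G_{\mathcal A}\ge\frac1{|\mathcal T|}\ \text{ on }\{H_{\mathcal A}=0\}.\tag{10}$$
To see the two lower bounds, take a centre with $z_j=-1$. At least $kD_0$ of the other positions in $\mathcal A$ have a common value. Form the petals from these. Since $D_0$ is even, this star has $G_\tau=(1+\rho)^k\ge1$.

Next, partition $\mathcal A$ into petals $P_{j,i}$ of size $D_0$, where $j\in\mathcal C$ and $i\le k$. Put
$$S=\prod_{j\in\mathcal C}\prod_{i=1}^k(1+\rho z_j\chi_{P_{j,i}}),\qquad\kappa=(1+\rho)^{k|\mathcal C|}.$$
Then $S$ is a density, and
$$S\doteq\kappa H_{\mathcal C}\quad\text{on }\{H_{\mathcal A}=1\}.\tag{11}$$
Let $S_1$ be obtained from $S$ by setting $z_j=1$ for all $j\in\mathcal C$. Define
$$\psi=\frac\pi G\Big(\frac{\mu\kappa}\delta\chi_{\mathcal B}-S_1\Big)\ \text{ off }O,\qquad\psi=0\ \text{ on }O.$$
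This is a function of $(z_i)_{i\in\mathcal A\cup\mathcal B}$, and $\psi=O(1/v)$ by (10).

Let $X$ have density proportional to
$$h=\begin{cases}G\,(1+\psi\chi_{\mathcal C})+\pi S&\text{off }O,\\ \pi\kappa H_{\mathcal C}&\text{on }O,\end{cases}$$
and let $Y\in\{-1,1\}$ have conditional mean (9). For all keys this distribution belongs to $\mathcal P_d$. By (10) and (11),
$$h\doteq G\,(1+\psi\chi_{\mathcal C})+\pi S,\qquad\int h\,d\nu\doteq1+\pi.\tag{12}$$
Moreover,
$$h\,m\doteq-H_{\mathcal C}\,(\delta G+\mu\pi\kappa\chi_{\mathcal B}).\tag{13}$$
Off $O$, (13) is an exact identity by the definition of $\psi$. On $O$ it follows from $G\doteq0$ and $\chi_{\mathcal B}=1$.

*In the third step we write the distribution of $(X,Y)$ as a mixture.*

Put $\psi'=(\kappa H_{\mathcal C}-S)/G_{\mathcal A}$ on $\{H_{\mathcal A}=0\}$, and $\psi'=0$ elsewhere. This is a bounded function of $(z_i)_{i\in\mathcal A\cup\mathcal C}$, and (11) gives $\kappa H_{\mathcal C}\doteq S+G_{\mathcal A}\psi'$. The density of $(X,Y)$ is proportional to $h\,(1+ym)$. By (12) and (13),
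$$h\,(1+ym)\doteq\pi S\,(1-y\mu\chi_{\mathcal B})+\frac1{|\mathcal T|}\sum_\tau G_\tau\,(1+\Psi_\tau-y\delta H_{\mathcal C}),$$
where
$$\Psi_\tau=\psi\chi_{\mathcal C}-\mathbf 1_{\{\tau\subset\mathcal A\}}\,y\mu\pi\,\psi'\chi_{\mathcal B}.$$

For fixed $y$, expand $\Psi_\tau$ in the monomials $\chi_I$. The function $\psi$ does not involve $\mathcal C$, and $\psi'$ does not involve $\mathcal B$. So only sets with $I\supset\mathcal C$ or $I\supset\mathcal B$ occur, and their coefficients are $O(1/v)$. Thus $1+2\Psi_\tau$ is an average of functions $1+\rho'\chi_I$ over these sets, with $\rho'=O(1/v)$. Furthermore,
$$1+\Psi_\tau-y\delta H_{\mathcal C}=\frac12(1+2\Psi_\tau)+\frac12\cdot2^{-|\mathcal C|}\sum_{I\subset\mathcal C}(1-2y\delta\chi_I).$$

Up to $O(v^{-M-1})$ in total variation, the distribution of $(X,Y)$ is therefore a mixture of densities of three types:

1. $S\,(1-y\mu\chi_{\mathcal B})$;
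2. $G_\tau\,(1+\rho'\chi_I)$, where $I\supset\mathcal B$ or $I\supset\mathcal C$, and $\rho'=\rho'(\tau,I,y)=O(1/v)$;
3. $G_\tau\,(1-2y\delta\chi_I)$, where $I\subset\mathcal C$.

Neither the mixture weights nor the numbers $\rho'$ depend on the keys. In every component $b$ is uniform. For $n$ observations, the error in total variation is $O(1/v)$.

*In the fourth step we simulate $n$ observations from the mixture, using only the examples and the value of $s_1$.*

Draw the group number and the mixture component of each observation. By Chernoff's inequality, with probability tending to one every group contains at most $2n^{2p/(2p+d^*)}$ observations. Lemma 3 then applies within each group.

For each group $b$ we construct a set $R_b\subset\mathcal C$ of *open* positions. Start with $R_b=\emptyset$. As long as some unexamined $I\subset\mathcal C$ satisfies $|I\setminus R_b|<D_1$, examine the first such $I$ in a fixed order. This means tossing a coin with heads probability $1/v$ and, on heads, replacing $R_b$ by $R_b\cup I$.

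Each head adds fewer than $D_1$ positions. The probability that some group has more than $M$ heads is at most $J\,(2^{|\mathcal C|}/v)^{M+1}=o(1)$. Outside this event,
$$|\mathcal C\setminus R_b|\ge D_1\quad\text{for all }b.\tag{14}$$

Draw independent uniform $r_{b,i}\in\{-1,1\}^v$ and define
$$t_{b,i}=r_{b,i}\quad(i\in R_b),\qquad t_{b,i}=r_{b,i}\cdot s\quad(i\in\mathcal C\setminus R_b),$$
where the product is taken coordinatewise. Such shifts of a key are a standard device for noisy parities; see Applebaum et al. (2009). The keys $t_{b,i}$ are independent and uniform, and they are independent of $s$ and of the coins.

At an open position we can compute $z_i$. Call all other positions, including those in $\mathcal A\cup\mathcal B$, *hidden*. At a hidden position, $z_i$ is the value under $s$ of a literal obtained from $\omega_i$ by a known bijection. So Lemma 2 can be used to fill hidden positions, and known values $z_i$ are absorbed into the sign of $\rho'$.

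In particular, we can generate a factor $G_\tau$. Fill the centre uniformly, and fill each petal by Lemma 2 with $a=1$ and $F=D_0$. This fills $a_0$ positions. The observations are now generated as follows. Open positions are filled uniformly at the start, and positions not mentioned are filled uniformly at the end.

- *Type 1.* Draw $y$ and the literals in $\mathcal C$ uniformly. Fill each petal $P_{j,i}$ by Lemma 2 with $a\le1$ and $F=D_0$. Fill $\mathcal B$ by Lemma 2 with $a=0$ and $\rho'=-y\mu$.
- *Type 2.* Draw $y$ uniformly and generate $G_\tau$. By (14) and $|\mathcal B|=D_1$, the set $I$ has at least $D_1$ hidden positions. At most $a_0$ of them are already filled, so at least $(a_0+D)D$ are not. Fill these by Lemma 2.
- *Type 3, with $I$ not examined in group $b$.* Here $|I\setminus R_b|\ge D_1$. Proceed as for type 2, with $\rho'=-2y\delta$.
- *Type 3, with $I$ examined in group $b$.* Generate $G_\tau$ and fill the other positions uniformly. Generate the responses of all type 3 observations with this pair $(b,I)$ jointly by Lemma 3, using the coin already tossed for $(b,I)$. On heads we have $I\subset R_b$, so the required values of $\chi_I$ are known.

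We check the distribution of the output in the planted case. Condition on all keys, group numbers and components. Consider a reference experiment in which Lemma 3, with an independent coin, is used for the type 3 observations of every pair $(b,I)$. In that experiment the pairs (coin, observations) are independent across $(b,I)$. Each set of observations is within $O(e^{-v})$ of its target distribution.

The examination procedure reads only the coins of the sets it examines. Conditionally on these coins and the corresponding observations, the observations of the unexamined sets therefore keep their original, independent distributions. Our simulation replaces them by independent draws from their target distributions. This changes the joint distribution by $O(e^{-v})$ for each pair $(b,I)$.

There are $O(J)$ such pairs and $O(n)$ applications of Lemma 2. Hence the keys and the simulated data together are within $o(1)$, in total variation, of uniform keys and an independent sample of size $n$ from the distribution of the second step.

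*In the fifth step we construct the test.*

Compute $m_n$ from the simulated data, keeping its internal random bits fixed, and let
$$\hat O=\{\omega:\ m_n(x(\omega))\le-\mu/2\}.$$
Draw $v$ new points from $\nu$. Draw $v$ further points by choosing $\tau$ uniformly, generating $G_\tau$ from fresh examples, and filling everything else uniformly. Accept if the relative frequency of $\hat O$ in the first sample exceeds that in the second by more than $\zeta/2$, where $\zeta=2^{-|\mathcal A\cup\mathcal B\cup\mathcal C|}$. Reject if any part of the simulation fails.

In the null case both new samples are uniform, by Lemma 2, and independent of $\hat O$. So the probability of acceptance tends to zero.

Now consider the planted case with the correct value of $s_1$. Since $\delta\le\mu/4$, we have $|m_n-m|\ge\mu/4$ on the symmetric difference $\hat O\,\triangle\,O$. By (5), (8), Markov's inequality and the fourth step,
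$$\mathbf P_X(\hat O\,\triangle\,O)/\pi\to0\quad\text{in probability}.$$
The set $O\cap\{H_{\mathcal C}=1\}$ has $\nu$-measure $\zeta$, and the density of $X$ is at least $\pi/2$ on it. Thus
$$\nu(\hat O)\ge\zeta-\frac2\pi\,\mathbf P_X(O\setminus\hat O)=\zeta-o_{\mathbf P}(1).$$
Off $O$ the density of $X$ is at least $G/4$. Together with (10) this gives
$$\int_{\hat O}G\,d\nu\le4\,\mathbf P_X(\hat O\setminus O)+O(v^{-M-1})=o_{\mathbf P}(1).$$
The second sample has density $G$, so the probability of acceptance tends to one.

Finally, run the procedure for both values of $s_1$, and decide for the planted case if either run accepts. Both error probabilities tend to zero. The test uses $O(nv^2)\le v^{M+3}$ examples. All its random variables are discrete, and rounding their probabilities to polynomially many binary digits changes the outcome with probability $o(1)$. The test can therefore be implemented by randomized circuits of polynomial size. This contradicts the Hypothesis. □
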